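# Exact Extrapolation of Neural Nets with Hadamard Product: a Minimum-Norm Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks (PNNs) multiply ReLU units, so their predictions can grow nonlinearly away from the data. Whether these predictions are correct has been studied through the neural tangent kernel (NTK), for quadratic targets. We show that the NTK extrapolates no nonzero polynomial exactly from a finite sample, and that weight decay achieves exact extrapolation in great generality. For every degree $N\ge2$, every dimension $d>N$, every $r$, and almost every target PNN with $r$ neurons, each minimum-norm interpolant of width at least $r$ equals the target on all of $\mathbb R^d$ after finitely many samples. For fixed $N$, the sample size is linear in $d$, polynomial in $r$ and a condition number, and independent of the width. The samples may be confined to $r$ arbitrarily narrow cones. The problem is nonconvex even at infinite width. Our proof replaces dual certificates by a random mixed difference, and it closes because Euler's constant is smaller than $\log 2$. We also show that a quadratic form is extrapolated exactly if and only if it is semidefinite. Finally, PNNs without activations learn and extrapolate high-frequency zonal harmonics from a number of samples polynomial in both frequency and dimension, which no kernel can do.

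## 1 Introduction

Neural networks with Hadamard products are used in generative models, image recognition and language models (Chrysos et al., 2020, 2025). One of their attractions is extrapolation. A standard ReLU network becomes affine along every ray (Xu et al., 2021), whereas a network that multiplies $N$ units can grow with degree $N$.

Wu et al. (2022) studied this property for polynomial neural networks (PNNs). They observed that the right degree of growth does not guarantee the right function, and asked when a PNN fitted to finitely many points equals its target everywhere. They proposed a condition for quadratic targets in the neural tangent kernel (NTK) regime. They left higher degrees open, and named the kernel regime as a limitation of their analysis.

The difficulty is that a wide PNN can interpolate the same sample in a great many ways, so exact extrapolation must come from the rule that selects the interpolant. We study the rule behind weight decay, which minimizes the Euclidean norm of the parameters. For standard two-layer networks this is a convex problem over measures. With Hadamard products it is an $\ell_p$ problem with $p=2/(N+1)<1$, over a continuum of neurons that satisfy many exact linear relations.

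Our contributions are the following.

- **Exact extrapolation at every degree.** Almost every PNN with $d>N$ is the unique minimum-norm interpolant of finitely many of its values, with a polynomial bound on their number (Theorem 2). The target may have far more neurons than dimensions, and needs no orthogonality or sign condition. The result is stable under weight decay and small label errors (Theorem 3).
- **A complete answer for quadratic forms.** The NTK never extrapolates a nonzero quadratic form exactly (Theorem 1). The minimum-norm PNN does so precisely when the form is semidefinite (Theorem 4).
- **A separation in spectral bias.** Without activations, PNNs of bounded norm extrapolate from a small ball with error of order $n^{-(N-1)/2}$ after $n$ samples. The sample size needed is polynomial in the degree (Theorem 5).

These results concern global minimizers. We do not claim that gradient descent finds them.

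## 2 Background

### 2.1 Notation

We write $\sigma$ for the ReLU, $\mu$ for the standard Gaussian measure on $\mathbb R^d$, and $\mu_\Omega$ for $\mu$ conditioned on a set $\Omega$. The training inputs form a set $\mathcal X$ of size $n$, and
$$\|h\|_{q,\mathcal X}=\Big(\frac1n\sum_{x\in\mathcal X}|h(x)|^q\Big)^{1/q}.$$
Euler's constant is $\gamma=0.577\ldots$

### 2.2 Neural networks with Hadamard product

A PNN of degree $N\ge2$ and width $m$ is
$$f_\theta(x)=\sum_{j=1}^m a_j\prod_{k=1}^N\sigma(\langle w_{jk},x\rangle),\qquad \|\theta\|^2=\sum_j a_j^2+\sum_{j,k}\|w_{jk}\|^2. \tag{1}$$
This is the model of Wu et al. (2022), up to a global factor that does not affect which interpolant has least norm.

Put $c_j=a_j\prod_k\|w_{jk}\|$, discard the neurons with $c_j=0$, and normalize the weights. This gives the *normal form* of the network and its *cost*:
$$f=\sum_j c_j\prod_{k}\sigma(\langle w_{jk},\cdot\rangle),\quad \|w_{jk}\|=1,\qquad R(f)=\sum_j|c_j|^p,\quad p=\frac{2}{N+1}. \tag{2}$$
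The cost depends on the list of neurons, and not only on the function. By the AM–GM inequality, $\|\theta\|^2\ge(N+1)R(f)$, with equality after rescaling the weights within each neuron. Minimizing the norm therefore means minimizing the cost. This correspondence is standard (Hoff, 2017; Zhang and Wang, 2023).

Earlier theory for multiplicative networks covers kernel spectra (Choraria et al., 2022; Lyu et al., 2026), approximation rates (Queiruga, 2026), and in-distribution generalization (Zhu et al., 2022).

### 2.3 Exact recovery

For standard two-layer ReLU networks, Akiyama and Suzuki (2021) recover targets with orthogonal weights and positive coefficients from data on the whole sphere. Wang et al. (2022) obtain recovery under isometry conditions. Both rely on convex duality. Quadratic activations also lead to a convex problem, nuclear-norm minimization (Recht et al., 2010; Erba et al., 2025). Fornasier et al. (2022) identify smooth networks with incoherent weights by a dedicated algorithm.

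Penalties with $p<1$ are classical for finite dictionaries (Chartrand, 2007). Nakhleh and Nowak (2025) show that they select the sparsest ReLU interpolant when $p$ is below a data-dependent threshold. In our setting $p$ is fixed by the architecture. We know of no earlier exact recovery theorem for the model (1).

### 2.4 Extrapolation

Xu et al. (2021) give conditions under which the two-layer ReLU NTK extrapolates linear functions exactly. Wu et al. (2022) adapt their approach to PNNs. Kalavasis et al. (2024) use anti-concentration of polynomials to transfer error bounds between distributions, and Theorem 5 uses a Remez inequality in the same spirit. We say that extrapolation is *exact* if the fitted function equals the target on all of $\mathbb R^d$.

## 3 Analysis of polynomial neural networks

Section 3.1 rules out the kernel regime. Section 3.2 contains the main results, and Section 3.3 treats high frequencies.

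### 3.1 Neural tangent kernel

Wu et al. (2022) derive the kernel
$$K(x,x')=2N\langle x,x'\rangle\,\kappa_1\kappa_2^{N-1}+2\kappa_2^N.$$
Here $\kappa_1$ and $\kappa_2$ are positive multiples of $\pi-\vartheta$ and $\|x\|\|x'\|(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)$, where $\vartheta$ is the angle between the inputs.

**Theorem 1 (No exact extrapolation in the kernel regime).** *Let $N,d\ge2$ and let $\mathcal X$ be finite. Every nonzero function $\sum_{x'\in\mathcal X}\alpha_{x'}K(\cdot,x')$ fails to be differentiable at some training point, and is analytic outside the lines spanned by the training points. In particular, it is not a polynomial.*

**Remark:** Theorem 6 of Wu et al. (2022) states that the NTK extrapolates quadratic forms exactly once $\mathcal X$ contains an orthogonal basis and its negative. By Theorem 1, this cannot hold as stated. For $d\ge3$, Theorem 1 also excludes every target in Definition 1 below, since those have kinks along hyperplanes. The proof is in Appendix B.

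### 3.2 Extrapolation behavior

Consider a target in normal form,
$$f_*=\sum_{i=1}^r b_i\prod_{k=1}^N\sigma(\langle u_{ik},\cdot\rangle),\qquad V_i=\operatorname{span}(u_{i1},\dots,u_{iN}).$$
We call $V_i^\perp$ the *corner* of neuron $i$. It is the subspace where the $N$ kinks of the neuron meet. Let $0<\Delta\le1$ and $\Lambda=2r/\Delta$.

**Definition 1.** The target is *$\Delta$-generic* if:

- **(G1)** $\Delta\le|b_i|\le1$, and each matrix $[u_{i1},\dots,u_{iN}]$ has $N$-th singular value at least $\Delta$;
- **(G2)** $\operatorname{dist}(u_{i'k},V_i)\ge\Delta$ whenever $i'\ne i$;
- **(G3)** no unit vector is at distance less than $\Delta$ from $N+1$ of the spaces $V_i$.

**Definition 2.** A region $\Omega\subseteq\mathbb R^d$ *$\Delta$-covers* the target if it is a Boolean combination of at most $1/\Delta$ half-spaces through the origin and, for every $i$, a standard Gaussian vector $z\in V_i^\perp$ satisfies
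$$z+\{v\in V_i:\|v\|\le\Delta\}\subseteq\Omega \tag{3}$$
with probability at least $\Delta$.

**Remark:** For $d>N$ and any $r$, almost every target is $\Delta$-generic for some $\Delta>0$, after rescaling its output. For random weights, $\Delta$ is inverse polynomial in $r$ (Appendix A.3). The region $\mathbb R^d$ covers every target. For small enough $\Delta$, so does any finite union of polyhedral cones whose interior meets each corner. Some condition on $\Omega$ is necessary, because a neuron that vanishes on $\Omega$ cannot be detected.

**Theorem 2 (Exact extrapolation of $N$-degree PNNs).** *For every $N\ge2$ there is a constant $C_N$ with the following property. Fix $r,\Delta,\Omega$ and $\delta\in(0,1)$, and let $\mathcal X$ consist of*
$$n\ \ge\ (2r/\Delta)^{C_N}\,\big(d+\log(1/\delta)\big)$$
*independent points from $\mu_\Omega$. With probability at least $1-\delta$, the following holds simultaneously for all $\Delta$-generic targets $f_*$ with $r$ neurons that are $\Delta$-covered by $\Omega$.*

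*If a PNN $f$ of any width agrees with $f_*$ on $\mathcal X$ and $R(f)\le R(f_*)$, then $f$ has exactly the neurons of $f_*$. In particular, for every $m\ge r$, every minimum-norm interpolant of width $m$ equals $f_*$ on $\mathbb R^d$.*

**Remark:** Linear dependence on $d$ is necessary, since the weights of a minimum-norm interpolant lie in the span of $\mathcal X$. Only the directions of the inputs matter, and additional correctly labeled points do no harm. The theorem therefore also applies to networks with biases, by taking $\Omega$ to be the cone over a box in the hyperplane $x_d=1$. If the interior of the box meets each corner, finitely many uniform samples from it determine the fitted function exactly, at any distance from the box.

The main issue in the proof is to show that no other network represents the target more cheaply, even approximately. We place a small random box at a corner, with side lengths of very different orders. Near each vertex the network is a polynomial, and the alternating sum of these polynomials isolates one target neuron.

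A neuron that is not close to this target neuron contributes to the sum with probability at most about $1/2$. When it does contribute, it is at most $e^\gamma$ times as effective per unit of cost, as measured by an $L^p$ quasi-norm under the complex Gaussian measure. Since $e^\gamma/2<1$, such neurons are wasteful. This forces the interpolant to consist of $r$ nearly correct neurons and a remainder of small cost $\tau$. The remainder can save only $O(\tau^{1/p})$ on the cost of the others, so $\tau=0$. Details are in Appendix C.

The same argument handles the usual training objective.

**Theorem 3 (Weight decay).** *On the event of Theorem 2, let $L=\max(1,\max_{x\in\mathcal X}\|x\|)$ and $0<\lambda\le(\Lambda L)^{-C_N}$. Suppose that the labels satisfy $\|y-f_*\|_{2,\mathcal X}\le\lambda$. For every $m\ge r$, every global minimizer of*
$$\tfrac12\|f_\theta-y\|_{2,\mathcal X}^2+\lambda\|\theta\|^2$$
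*has exactly $r$ nonzero neurons, and $|f_\theta(x)-f_*(x)|\le\Lambda^{C_N}\lambda\|x\|^N$ for all $x\in\mathbb R^d$.*

Polynomial targets are not generic, because their kinks cancel. For quadratic forms, the case considered by Wu et al. (2022), the outcome depends on the signature.

**Theorem 4 (Quadratic forms).** *Let $N=2$ and $f_*(x)=x^\top Bx$, with $B\neq0$ symmetric. Let $\mathcal X$ be the first $n$ points of an independent standard Gaussian sequence, and consider widths $m\ge2\operatorname{rank}B$. Almost surely:*

*(a) If $B$ is semidefinite, there is a finite $n_0$, independent of $m$, such that every minimum-norm interpolant equals $f_*$ on $\mathbb R^d$ for all $n\ge n_0$.*

*(b) If $B$ is indefinite, then for every $n$, no minimum-norm interpolant equals $f_*$ on $\mathbb R^d$.*

**Remark:** Part (a) includes $x_1^2+x_2^2$, the target for which Wu et al. (2022) observe successful extrapolation. Part (b) shows that genericity cannot simply be dropped from Theorem 2.

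### 3.3 Spectral analysis

Hadamard products cannot give the kernel the slow eigenvalue decay stated in Theorem 7 of Wu et al. (2022). On $\mathbb S^d$, eigenvalues of order $k^{-d/2}$ with multiplicity of order $k^{d-1}$ would have an infinite sum, whereas $K(x,x)$ is finite. Under a norm constraint, however, there is an exponential advantage at high frequencies.

Consider PNNs with biases and without activations,
$$f(x)=\sum_j a_j\prod_{k=1}^N\langle w_{jk},(x,1)\rangle, \tag{4}$$
with the cost defined as in (2).

**Theorem 5 (Sample complexity polynomial in the degree).** *There is an absolute constant $C_0$ with the following property. Let $s\ge1$ be an integer and $0<\rho\le1$. Let $\mathcal X$ consist of $n\ge C_0(sNd\log N+\log(1/\delta))$ independent uniform points in the ball $\|x\|\le\rho$. With probability at least $1-\delta$, any two networks (4) of cost at most $R$ that agree on $\mathcal X$ satisfy, for all $L\ge1$,*
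$$\sup_{\|x\|\le L}|f(x)-f_*(x)|\le\Big(\frac{25dL}{\rho}\Big)^N\,\frac{(2R)^{(N+1)/2}}{s^{(N-1)/2}}.$$

**Remark:** For $N\ge3$ and $R\ge1$, the error is at most $2^{-N}$ once $s\ge8(25dL/\rho)^3(2R)^2$. This does not depend on the degree or the width.

Let $G_k$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$ with $G_k(1)=1$, and let $F_k$ be the dimension of the spherical harmonics of degree $k$. The zonal harmonic $Z_{k,v}(x)=\sqrt{F_k}\,G_k(\langle v,x\rangle)$, with $\|v\|=1$, has unit $L^2$ norm on the sphere. Sums of zonal harmonics are the targets in the spectral bias experiments of Wu et al. (2022).

**Corollary 1.** *Let $N\ge3$, and let $f_*$ be a sum of $r$ zonal harmonics of degree at most $N$, with coefficients in $[-1,1]$. With $\operatorname{poly}(r,N,d,L/\rho,\log(1/\delta))$ samples as in Theorem 5, with probability at least $1-\delta$, every minimum-norm interpolant (4) of width at least $r$ has error at most $2^{-N}$ on $\|x\|\le L$. In contrast, regression with any fixed kernel on any $n$ fixed inputs has squared error at least $1-n/F_N$ on the sphere for the target $Z_{N,v}$, on average over $v$.*

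For $N=d$, the number $F_N$ is exponential in $d$. The proofs are in Appendix D.

## 4 Conclusion

Networks with Hadamard products can extrapolate nonlinear functions exactly, at every degree and at arbitrarily large width. The mechanism is the concave penalty that the parameter norm induces on products, which the tangent kernel does not see. The same penalty makes high frequencies inexpensive in samples. It remains open which polynomials of degree at least three are extrapolated exactly, and when an efficient algorithm reaches the minimizers studied here.

## Contents of the Appendix

- Appendix A collects facts about polynomials, samples and genericity.
- Appendix B proves Theorem 1.
- Appendix C proves Theorems 2, 3 and 4.
- Appendix D proves Theorem 5 and Corollary 1.
- Appendix E states the limitations.

## A Theoretical background

The letter $C$ denotes a constant that depends only on $N$ and may change from line to line. Since $\Lambda\ge2$, constant factors are absorbed into $\Lambda^C$. We put $q=2/N$, so that $p<q\le1$ and $p\le2/3$.

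Networks are in normal form. The difference of two networks is a network whose cost is the sum of their costs. For neuron $j$, let
$$P_j=\prod_k\langle w_{jk},\cdot\rangle,\qquad \mathcal A_j=\{x:\langle w_{jk},x\rangle>0\text{ for all }k\}.$$
We write $P_i^*$ for the polynomial of target neuron $i$. The *local polynomial* of a network $h$ at $x$ is
$$h_{[x]}=\sum_{j:\,x\in\mathcal A_j}c_jP_j,\qquad\text{so that } h(x)=h_{[x]}(x).$$

We use three standard facts.

- **(F1)** A polynomial $F$ of degree at most $N$ in Gaussian variables satisfies $\Pr(|F|\ge\frac12\|F\|_{L^2})\ge1/C$. This follows from hypercontractivity and the Paley–Zygmund inequality (Janson, 1997).
- **(F2)** If $x,g$ are independent standard Gaussian vectors, a given hyperplane through the origin separates $x$ from $x+tg$ with probability $\arctan(t)/\pi\le t$.
- **(F3)** The sets defined by a fixed Boolean formula in $M$ polynomial inequalities of degree at most $D$, with $k$ real parameters, have VC dimension at most $2k\log_2(8eDM)$ (Goldberg and Jerrum, 1995). Over a class of VC dimension $v$, empirical and true probabilities differ by $O(\sqrt{(v+\log(2/\delta))/n})$ with probability at least $1-\delta/2$ (Vershynin, 2018, Chapter 8, and the bounded differences inequality).

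### A.1 Products of linear forms

For a homogeneous polynomial $P$ of degree $N$, let $\|P\|$ be the Frobenius norm of its symmetric tensor. Then $|P(x)|\le\|P\|\|x\|^N$. Two products of unit linear forms, with weights $w_k$ and $u_k$, differ in norm by at most $\sum_k\|w_k-u_k\|$.

Let $\zeta$ be a standard complex Gaussian vector, and define
$$\Psi(P)=\mathbb E|P(\zeta)|^p.$$
This functional is subadditive, and $\Psi(cP)=|c|^p\Psi(P)$. It is a Gaussian relative of the Mahler measure. Complex Gaussians were applied to products of linear forms by Arias-de-Reyna (1998).

**Lemma 1.** *We have $\Psi(P)\le C\|P\|^p$. If $P$ is a product of $N$ real unit linear forms, then $e^{-\gamma}\le\Psi(P)\le1$, and hence $\|P\|\ge1/C$.*

*Proof.* The first claim follows from $\mathbb E|P(\zeta)|^2=N!\|P\|^2$. For a real unit vector $w$, the variable $|\langle w,\zeta\rangle|^2$ is standard exponential, so its mean is $1$ and its logarithm has mean $-\gamma$. Since $Np<2$, Hölder's inequality gives $\Psi(P)\le1$. Jensen's inequality gives $\Psi(P)\ge e^{-\gamma Np/2}\ge e^{-\gamma}$. ∎

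### A.2 The sample

Definition 2 implies $\mu(\Omega)\ge\Delta^{N+1}/C$. The next lemma is our only use of the randomness of $\mathcal X$ in Theorems 2 and 3. Its event does not depend on the target.

**Lemma 2.** *Fix $a\ge1$ and let $s=\lceil\Lambda^a\rceil$. If $C_N$ is large enough in terms of $a$ and $N$, the following hold with probability at least $1-\delta$. The constants $C$ do not depend on $a$.*

1. *Every network $h$ satisfies $\|h\|_{q,\mathcal X}^q\le\Lambda^C\sum_j|c_j|^q$. In particular, $\|h\|_{q,\mathcal X}\le\Lambda^CR(h)^{1/p}$.*
2. *For every network $h$ with at most $s$ neurons and every $t$, the empirical and $\mu_\Omega$-probabilities of $\{|h|\ge t\}$ differ by at most $1/s$.*
3. *Every network with $R(h)\le3r$ and $\|h\|_{q,\mathcal X}\le1/s$ satisfies $\mathbb E_\mu[1_\Omega|h|^p]\le\Lambda^Cs^{-1/C}$.*

*Proof.* (1) For unit $w$ we have $\mathbb E_{\mu_\Omega}\exp(\langle w,x\rangle^2/4)\le\sqrt2/\mu(\Omega)$. A Chernoff bound and a union bound over a $1/4$-net of the sphere give $\|\frac1n\sum_{x\in\mathcal X}xx^\top\|_{\rm op}\le\Lambda^C$ with probability at least $1-\delta/2$. Now use subadditivity of $|\cdot|^q$ and
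$$\prod_k|\langle w_k,x\rangle|^{q}\le\frac1N\sum_k\langle w_k,x\rangle^2. \tag{5}$$

(2) The set $\{|h|\ge t\}$ is defined by $Ns+2^{s+1}$ inequalities of degree at most $2N+1$, with $s(Nd+1)+1$ parameters. Its VC dimension is at most $Cs^2d$, and (F3) applies.

(3) Write $h=h_0+h_1$, where $h_0$ consists of the $s$ neurons with largest $|c_j|$. The others satisfy $|c_j|^p\le3r/s$. Since $q=p(1+1/N)$,
$$\sum_{j>s}|c_j|^q\le3r(3r/s)^{1/N}.$$
By (5) and part 1, both $\mathbb E_\mu|h_1|^q$ and $\|h_1\|_{q,\mathcal X}^q$ are at most $\Lambda^Cs^{-1/N}$. Hence so is $\|h_0\|_{q,\mathcal X}^q$. Markov's inequality and part 2 give
$$\mu_\Omega\big(|h_0|^q\ge s^{-1/(2N)}\big)\le\Lambda^Cs^{-1/(2N)}.$$
On this exceptional set, use Cauchy–Schwarz and $\mathbb E_\mu h_0^2\le C(\sum_j|c_j|)^2\le\Lambda^C$. ∎

### A.3 Genericity

Let $d>N$ and let the $u_{ik}$ be independent uniform unit vectors. A Gaussian matrix with at most $2N$ columns, at least as many rows, and normalized columns has least singular value below $t$ with probability at most $Ct$. Hence each weight condition in (G1) and (G2) fails with probability at most $C\Delta$.

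Suppose that (G3) fails for $V_1,\dots,V_{N+1}$. If $d\ge2N$, the $2N$ weights of the first two neurons have least singular value at most $C\Delta$. If $d<2N$, choose independent uniform unit normals to $V_2,\dots,V_{N+1}$. Their projections onto $V_1$ form an $N\times N$ matrix with least singular value at most $C\Delta$. Both events have probability at most $C\Delta$.

The weight conditions therefore hold with probability at least $1-Cr^{N+1}\Delta$. Letting $\Delta\to0$ gives the statement for almost every target.

## B Proof of Theorem 1

By homogeneity, we may assume that the training points are distinct unit vectors. On the sphere, $K(x,x')=k(\vartheta)$ for an entire function $k$. Thus $K(\cdot,x')$ is analytic outside the line $\mathbb Rx'$.

At $\vartheta=0$, the derivatives of $\cos\vartheta$ and $\kappa_2$ vanish, while that of $\kappa_1$ is negative. So $k'(0)<0$, and $K(\cdot,x')$ is not differentiable at $x'$. Near $\vartheta=\pi$ we have $\kappa_2=O((\pi-\vartheta)^3)$, so $K(\cdot,x')$ is differentiable at $-x'$.

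At a training point with $\alpha_{x'}\ne0$, exactly one term of the sum therefore fails to be differentiable. ∎

## C Proofs of extrapolation

### C.1 Small values imply small local polynomials

**Lemma 3.** *Let $h$ be a finite or countable network with $R(h)\le\Lambda^2$. If $\mathbb E_\mu[1_\Omega|h|^p]\le\epsilon\le1$, then*
$$\mathbb E_\mu\big[1_\Omega(x)\|h_{[x]}\|^p\big]\le\Lambda^C\epsilon^{1/C}.$$

*Proof.* It suffices to treat $\epsilon>0$. Let $T_x$ be the symmetric $N$-linear form of $1_\Omega(x)h_{[x]}$. It depends only on the direction of $x$. For independent standard Gaussian vectors $x,g_1,\dots,g_N$, put
$$M_k=\mathbb E\,|T_x(x,\dots,x,g_1,\dots,g_k)|^p.$$
Then $M_0\le\epsilon$, and $M_N\ge\mathbb E[1_\Omega\|h_{[x]}\|^p]/C$ by (F1).

Fix $k<N$ and $0<t\le1$, and let $x'=x+tg_{k+1}$. Since $x'$ is a rescaled Gaussian vector independent of $g_1,\dots,g_k$,
$$\mathbb E|T_{x'}(x',\dots,x',g_1,\dots,g_k)|^p\le CM_k.$$
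By (F2), the indicator of $\mathcal A_j\cap\Omega$ differs at $x$ and $x'$ with probability at most $(N+1/\Delta)t$. The multilinear form of $P_j$, evaluated at our Gaussian vectors, has moments bounded independently of $d$. Subadditivity over $j$ and Hölder's inequality give
$$\mathbb E|(T_{x'}-T_x)(x',\dots,x',g_1,\dots,g_k)|^p\le\Lambda^Ct^{5/6}.$$

Now expand $T_x(x',\dots,x',g_1,\dots,g_k)$ in powers of $t$. The constant term has $p$-th moment $M_k$. The linear term has $p$-th moment $((N-k)t)^pM_{k+1}$. The rest has $p$-th moment at most $\Lambda^Ct^{2p}$. Since $p\le2/3$, we obtain
$$M_{k+1}\le\Lambda^C\big(t^{-p}M_k+t^{1/6}+t^p\big).$$
If $M_k\le\Lambda^C\epsilon^{1/C}$, the choice $t=\epsilon^{1/C}$ gives a bound of the same form for $M_{k+1}$. Iterate $N$ times. ∎

### C.2 A random box at a corner

Fix a target neuron $i$, and write $V=V_i$ and $u_l=u_{il}$. Let $e_1,\dots,e_N\in V$ be the dual basis of the $u_l$. By (G1), $\|e_l\|\le1/\Delta$. Let $0<\eta\le\Lambda^{-a_0}$, where $a_0$ is a sufficiently large constant depending only on $N$.

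Draw a standard Gaussian vector $z\in V^\perp$ conditioned on (3). Independently, draw $\xi_1,\dots,\xi_N$ independent and uniform on $[0,1]$. The box has vertices
$$x_\chi=z+\sum_l\chi_lt_le_l,\qquad t_l=\eta^{4+\xi_l},\qquad\chi\in\{\pm1\}^N.$$
Thus $\langle u_l,x_\chi\rangle=\chi_lt_l$ and $\|x_\chi-z\|\le N\eta^4/\Delta\le\Delta$. The box has two properties.

**(B1)** Every vertex lies in $\Omega$, and its law has density at most $\Lambda^C\eta^{-5N}$ with respect to $\mu$. Indeed, each $t_l$ has density at most $\eta^{-5}$, the map $v\mapsto(\langle u_l,v\rangle)_l$ on $V$ has Jacobian at most one, and the conditioning on $z$ costs a factor $1/\Delta$.

**(B2)** If $w$ is a unit vector with $\operatorname{dist}(w,V)>\eta^2$, then $\langle w,\cdot\rangle$ has constant sign on the box, except with probability $N\eta^2/\Delta^2$. Indeed, $\Pr(|\langle w,z\rangle|\le t)\le t/(\Delta\eta^2)$.

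Consider any neuron, with weights $w_1,\dots,w_N$ and activation cone $\mathcal A$. Its *mixed difference* is
$$D=\sum_\chi\chi_1\cdots\chi_N\,1_{\mathcal A}(x_\chi).$$
We always have $|D|\le2^{N-1}$, hence $|D|^p\le4$. Target neuron $i$ has $D=1$.

With $A_{kl}=\langle w_k,e_l\rangle$, the projection of $w_k$ onto $V$ is $\Pi w_k=\sum_lA_{kl}u_l$, and
$$\langle w_k,x_\chi\rangle=\langle w_k,z\rangle+\sum_l\chi_lt_lA_{kl}. \tag{6}$$
Call the neuron *resolved* if, for every $k$, one of the $N+1$ terms in (6) exceeds $2N$ times each of the others in absolute value. Each $\log t_l$ is uniform on an interval of length $\log(1/\eta)$, and every pair of terms involves some $t_l$. So the neuron is unresolved with probability at most
$$\beta=C/\log(1/\eta).$$
By increasing $a_0$, we can make $\beta$ smaller than any given constant, and make the terms $\Lambda^C\eta^2$ below smaller than $\beta$.

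For a resolved neuron, the sign of (6) is either constant or determined by a single $\chi_l$. Hence $D=0$ unless the dominant terms are $\chi_{\pi(k)}t_{\pi(k)}A_{k\pi(k)}$ for a permutation $\pi$. In that case we call the neuron *matched*, and $|D|=1$. It follows that
$$\mathbb E|D|^p\le\Pr(\text{matched})+4\beta,\qquad\mathbb E|D|\le1+2^N\beta. \tag{7}$$
The permutation $\pi$ is the unique maximizer of $\prod_k|A_{k\pi(k)}|$, because the factor $\prod_lt_l$ is common to all permutations. In particular, $\pi$ is not random.

We now classify neurons relative to $i$. This classification is deterministic.

- A neuron is *far* if all its weights are at distance more than $\eta^2$ from $V$.
- It is *attached* if all its weights are within $\eta^2$ of $V$ and it is matched with positive probability. We then order its factors so that $\pi$ is the identity.
- It is *touching* if it is neither far nor attached.

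An attached neuron is *aligned* if $|A_{kl}|<\eta^{0.01}|A_{kk}|$ for all $l\ne k$.

**Lemma 4.**

1. *A far neuron has $\mathbb E|D|^p\le\Lambda^C\eta^2$. A touching neuron has $\mathbb E|D|^p\le5\beta$.*
2. *An attached neuron that is not aligned has $\mathbb E|D|^p\le0.51+4\beta$.*
3. *In an aligned neuron, each $w_k$ is within $\Lambda^C\eta^{0.01}$ of $u_k$ or $-u_k$. Such a neuron is far from every other target neuron.*
4. *A neuron touches at most $N^2$ target neurons, and is attached to at most one.*

*Proof.* (1) If every factor has constant sign on the box, then $D=0$. If one factor has constant sign, the neuron is not matched. Apply (B2) and (7).

(2) Suppose that $|A_{kl}|\ge\eta^{0.01}|A_{kk}|$ with $l\ne k$. Being matched requires $t_k|A_{kk}|>t_l|A_{kl}|$, and hence $\xi_k<\xi_l+0.01$. This has probability at most $0.51$.

(3) Since $|A_{kk}|\le1/\Delta$, we have $\|w_k-A_{kk}u_k\|\le\eta^2+N\eta^{0.01}/\Delta$. Both $w_k$ and $u_k$ are unit vectors, which gives the first claim. The second follows from (G2).

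(4) By (G3), each of the $N$ weights is within $\eta^2$ of at most $N$ target spaces. This proves the first claim.

For the second, suppose that the neuron is attached to $i$, and fix a box on which it is matched. Since $\sum_l|A_{kl}|\ge\|\Pi w_k\|\ge1/2$,
$$t_k|A_{kk}|\ge\frac{\eta^5}{2N},\qquad\sum_{l\ne k}t_l|A_{kl}|\le\frac12t_k|A_{kk}|.$$
Write any $v\in V$ as $\sum_ly_lt_le_l$, and choose $k$ with $|y_k|$ maximal. Then
$$|\langle w_k,v\rangle|\ge\frac{\eta^5|y_k|}{4N}\ge\frac{\eta\Delta}{4N^2}\|v\|.$$
So the $\Pi w_k$ form a basis of $V$ with least singular value at least $\eta\Delta/(4N^2)$. In particular, $u_1=\sum_k\alpha_k\Pi w_k$ with $\sum_k|\alpha_k|\le\Lambda^C/\eta$.

If the neuron were also attached to $i'\ne i$, each $\Pi w_k$ would be within $2\eta^2$ of $V_{i'}$. This would give $\operatorname{dist}(u_1,V_{i'})\le\Lambda^C\eta<\Delta$, contradicting (G2). ∎

### C.3 Networks of nearly minimal cost

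Call a network *$\omega$-close* to $f_*$ if it has exactly $r$ neurons and, after reordering neurons and factors, each $w_{ik}$ is within $\omega$ of $u_{ik}$ or $-u_{ik}$.

**Lemma 5.** *For every $a\ge1$ there is $a'$, depending only on $a$ and $N$, such that the following holds with $\omega=\Lambda^{-a}$ and $\epsilon=\Lambda^{-a'}$. If*
$$R(f)\le R(f_*)+\epsilon,\qquad\mathbb E_\mu[1_\Omega|f-f_*|^p]\le\epsilon,$$
*then the neurons of $f$ split as $f=f_0+f_1$, where $f_0$ is $\omega$-close to $f_*$ and $R(f_1)\le\omega$.*

*Proof.* Let $h=f-f_*$, and fix $i$ and its box. Among the neurons of $f$ aligned with $i$, choose one with largest $|c_j|$ and call it the *leader* of $i$. Let $\ell_i$ be its cost, with $\ell_i=0$ if there is none.

Let $\mathcal G$ be the event that the leader, if there is one, is resolved, and that all factors of all other target neurons have constant sign on the box. By (G2) and (B2), $\Pr(\mathcal G)\ge1-2\beta$. On $\mathcal G$,
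$$E:=\sum_\chi\chi_1\cdots\chi_N\,h_{[x_\chi]}=\sum_jc_jD_jP_j-b_iP_i^*, \tag{8}$$
where $j$ runs over the neurons of $f$. By Lemmas 1 and 3 and (B1),
$$\mathbb E\Psi(E)\le\Lambda^C\eta^{-5N}\epsilon^{1/C}.$$

For aligned $j$, Lemma 4(3) gives a sign $\varsigma_j$ with $\|P_j-\varsigma_jP_i^*\|\le\Lambda^C\eta^{0.01}$. Put $S=\sum_{j\text{ aligned}}\varsigma_jc_jD_j$. Solve (8) for $(b_i-S)P_i^*$ and apply $\Psi$. By Lemma 1,
$$|b_i-S|^p\le e^\gamma\sum_{j\text{ not aligned}}|c_j|^p|D_j|^p+e^\gamma\Psi(E)+\Lambda^C\eta^{0.01p}. \tag{9}$$
On $\mathcal G$, the leader has $|D|\le1$. The inequality $(X+Y)^p\le X^p+pX^{p-1}Y$ and the maximality of the leader's coefficient give
$$|S|^p\le\ell_i+p\sum_{j\text{ aligned, not the leader}}|c_j|^p|D_j|. \tag{10}$$

Use $|b_i|^p\le|S|^p+|b_i-S|^p$, and take the expectation conditional on $\mathcal G$. Conditioning increases the mean of a nonnegative variable by a factor of at most $1/(1-2\beta)$. By (7) and Lemma 4, the cost $|c_j|^p$ then carries a weight of at most
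$$\frac{p(1+2^N\beta)}{1-2\beta},\qquad\frac{e^\gamma(0.51+4\beta)}{1-2\beta},\qquad\frac{5\beta e^\gamma}{1-2\beta},$$
according as $j$ is aligned but not the leader, attached but not aligned, or touching.

We have $p\le2/3$ and $0.51\,e^\gamma<0.91$. For $a_0$ large, the first two weights are therefore at most $0.92$, and the third is at most $0.03/N^2$. Hence
$$|b_i|^p\le\ell_i+0.92\sum_{\substack{j\text{ attached to }i\\ \text{not the leader}}}|c_j|^p+\frac{0.03}{N^2}\sum_{j\text{ touching }i}|c_j|^p+\kappa, \tag{11}$$
where $\kappa=\Lambda^C(\eta^{0.01p}+\eta^{-5N}\epsilon^{1/C})$ includes the far neurons.

Let $f_0$ consist of the leaders, let $f_1$ consist of the other neurons, and put $\tau=R(f_1)$. By Lemma 4(3), the leaders are distinct and none appears in the two sums in (11). Summing over $i$ and using Lemma 4(4),
$$R(f_*)\le(R(f)-\tau)+0.95\,\tau+r\kappa.$$
Thus $\tau\le20(r\kappa+\epsilon)$.

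Choose first $\eta$ and then $\epsilon$, as powers of $1/\Lambda$, so that this bound and the distance in Lemma 4(3) are at most $\omega$. Since $\omega\le\Delta/2$, (11) also gives $\ell_i\ge\Delta-\tau-\kappa>0$. So every target neuron has a leader. ∎

### C.4 Local stability

For an $\omega$-close network $f_0$, put
$$\operatorname{err}(f_0)=\max_{i,k}\big(|c_i-b_i|+\|w_{ik}-u_{ik}\|\big).$$
The next proof uses the small-ball method of Mendelson (2015).

**Lemma 6.** *There is $a_1$, depending only on $N$, with the following property. Suppose that Lemma 2 holds with $s\ge\Lambda^{a_1}$, that $f_0$ is $\omega$-close to $f_*$ with $\omega\le\Lambda^{-a_1}$, and that $\nu:=\|f_0-f_*\|_{q,\mathcal X}\le\Lambda^{-a_1}$. Then $\operatorname{err}(f_0)\le\Lambda^C\nu$.*

*Proof.* Let $h=f_0-f_*$. Fix $i$, and let $\chi^0$ be the sign vector with $\|w_{ik}-\chi_k^0u_{ik}\|\le\omega$. Define
$$H=1\{\chi^0=\mathbf1\}\,c_iP_i-b_iP_i^*.$$

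*Step 1: the local polynomial is often large.* Use the box with $\eta=\Lambda^{-a_0}$. With probability at least $1/2$, the following two events both occur.

- In both networks, all factors of all neurons other than $i$ have constant sign on the box. This follows from (G2) and (B2).
- The sign of $\langle w_{ik},x_\chi\rangle$ is $\chi_k^0\chi_k$ for all $k$ and $\chi$. This follows from Markov's inequality, since $\mathbb E|\langle w_{ik}-\chi_k^0u_{ik},x_\chi\rangle|\le2\omega/\Delta$ and $t_k\ge\eta^5$.

Since $N\ge2$, we can choose $\chi\notin\{\mathbf1,\chi^0\}$. On these events, $h_{[x_{\mathbf1}]}-h_{[x_\chi]}=H$. By (B1), the set
$$\mathcal S=\{x\in\Omega:\|h_{[x]}\|\ge\|H\|/2\}$$
has $\mu(\mathcal S)\ge\Lambda^{-C}$.

*Step 2: the value is often large.* Let $x,g$ be independent standard Gaussian vectors, and let $x'=x+tg$. Given $x$, the top Wiener chaos of $g\mapsto h_{[x]}(x')$ has norm $t^N\sqrt{N!}\,\|h_{[x]}\|$. By (F1), with probability at least $\mu(\mathcal S)/C$ we have $x\in\mathcal S$ and $|h_{[x]}(x')|\ge t^N\|H\|/4$.

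By (F2), some hyperplane defining $h$ or $\Omega$ separates $x$ from $x'$ with probability at most $(2Nr+1/\Delta)t$. Choose $t=\Lambda^{-C}$ so that this is at most half of the previous probability. When there is no separation, $x'\in\Omega$ and $h(x')=h_{[x]}(x')$. Rescaling $x'$ gives
$$\mu_\Omega\big(|h|\ge\Lambda^{-C}\|H\|\big)\ge\Lambda^{-C}.$$
By Lemma 2(2), a bound of the same form holds on the sample. Therefore $\|H\|\le\Lambda^C\nu$.

*Step 3: the parameters.* If $\chi^0\ne\mathbf1$, then $\|H\|\ge\Delta/C$ by Lemma 1, which is impossible for large $a_1$. So $H=c_iP_i-b_iP_i^*$.

Fix $k$, and let $y_0$ be the projection of $\sum_{l\ne k}e_l$ onto $w_{ik}^\perp$. The projection moves this vector by at most $N\omega/\Delta\le1/4$. For $y\in w_{ik}^\perp$ with $\|y-y_0\|\le1/4$, we have $P_i(y)=0$ and $\langle u_{il},y\rangle\ge1/2$ for all $l\ne k$. Hence
$$|\langle u_{ik},y\rangle|\le2^{N-1}|H(y)|/\Delta\le\Lambda^C\nu.$$
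Comparing $y$ with $y_0$ shows that the projection of $u_{ik}$ onto $w_{ik}^\perp$ has norm at most $\Lambda^C\nu$. So $\|w_{ik}-u_{ik}\|\le\Lambda^C\nu$.

Finally, $(c_i-b_i)P_i=H+b_i(P_i^*-P_i)$ and $\|P_i\|\ge1/C$, which bounds $|c_i-b_i|$. ∎

### C.5 Proof of Theorem 2

We fix the parameters in the following order. First $\omega$ is a sufficiently high power of $1/\Lambda$, and $\epsilon$ is given by Lemma 5. Then $s\ge\Lambda^{a_1}$ is large enough that the bound in Lemma 2(3) is at most $\epsilon$. Lastly, $C_N$ is given by Lemma 2. All exponents depend only on $N$, and the constants $C$ below do not depend on these choices.

Let $f$ agree with $f_*$ on $\mathcal X$, with $R(f)\le R(f_*)\le r$. By Lemmas 2(3) and 5, $f=f_0+f_1$, where $f_0$ is $\omega$-close to $f_*$ and $\tau=R(f_1)\le\omega$.

On the sample, $f_0-f_*=-f_1$. Lemmas 2(1) and 6 give
$$\operatorname{err}(f_0)\le\Lambda^C\tau^{1/p}.$$
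The inequality $|b|^p-|c|^p\le|b|^{p-1}|b-c|$ gives
$$R(f)-R(f_*)\ge\tau-\Lambda\operatorname{err}(f_0). \tag{12}$$
Since $1/p\ge3/2$, we conclude that
$$\tau\le\Lambda^C\tau^{1/p}\le\Lambda^C\omega^{1/2}\tau\le\tau/2.$$
Thus $\tau=0$, and then $\operatorname{err}(f_0)=0$. ∎

### C.6 Proof of Theorem 3

We enlarge $C_N$ as needed. Put $\lambda'=(N+1)\lambda$ and $\nu=\|f-y\|_{2,\mathcal X}$. A global minimizer has balanced weights, and it minimizes $\frac12\nu^2+\lambda'R(f)$. Comparison with $f_*$ gives
$$\tfrac12\nu^2+\lambda'\big(R(f)-R(f_*)\big)\le\tfrac12\lambda^2. \tag{13}$$
So $R(f)\le R(f_*)+\lambda$ and $\|f-f_*\|_{q,\mathcal X}\le\nu+\lambda\le\Lambda^C\sqrt\lambda$. For $\lambda$ as in the theorem, Lemmas 2, 5 and 6 apply as before. They give
$$\operatorname{err}(f_0)\le\Lambda^C(\nu+\lambda+\tau^{1/p}).$$
Substitute this into (12) and (13), and absorb $\Lambda^C\tau^{1/p}$ into $\tau/2$:
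$$\tfrac12\nu^2+\tfrac12\lambda'\tau\le\Lambda^C\lambda(\nu+\lambda).$$
Hence $\nu$, $\tau$ and $\operatorname{err}(f_0)$ are all at most $\Lambda^C\lambda$.

Stationarity in a nonzero coefficient $c_j$ requires $\lambda'p|c_j|^{p-1}\le\nu L^N$. Therefore every neuron has cost $|c_j|^p\ge(\Lambda L)^{-C}$. This exceeds $\tau$ when $C_N$ is large, so $f_1$ has no neurons. The bound on $\operatorname{err}(f_0)$ gives the pointwise estimate. ∎

### C.7 Proof of Theorem 4

Here $p=2/3$. For a symmetric matrix $A$, let $\Phi(A)$ be the sum of $|\lambda|^p$ over its eigenvalues, and let $\Phi_+(A)$ be the sum over its positive eigenvalues. Write $B=\sum_{i\le r}\lambda_iv_iv_i^\top$, with $r=\operatorname{rank}B$ and orthonormal $v_i$. The network
$$f_*=\sum_{i\le r}\lambda_i\big(\sigma(\langle v_i,\cdot\rangle)^2+\sigma(-\langle v_i,\cdot\rangle)^2\big) \tag{14}$$
has cost $2\Phi(B)$.

*The cost of exact representations.* For $\alpha_j>0$ and unit vectors $y_j$, a case of Rotfel'd's inequality states that
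$$\Phi\Big(\sum_j\alpha_jy_jy_j^\top\Big)\le\sum_j\alpha_j^p.$$
Indeed, the left side is $\operatorname{tr}G^p$ for the Gram matrix $G$ of the vectors $\sqrt{\alpha_j}\,y_j$, and $(G^p)_{jj}\le(G_{jj})^p$ by Jensen's inequality. Equality forces $G$ to be diagonal, so the $y_j$ are then orthogonal.

If the weights of neuron $j$ make the angle $\vartheta_j$, then $\mu(\mathcal A_j)=(\pi-\vartheta_j)/(2\pi)$, and
$$P_j=\cos^2(\vartheta_j/2)\langle y_j,\cdot\rangle^2-\sin^2(\vartheta_j/2)\langle y_j',\cdot\rangle^2$$
for some unit vectors $y_j,y_j'$. Let $J$ be a set of neurons with $\vartheta_j<\pi$, and let $A$ be the matrix of $\sum_{j\in J}c_jP_j$. Separate the positive and negative squares, and use Weyl's monotonicity theorem. This gives
$$\Phi(A)\le\sum_{j\in J}|c_j|^p\big(1+(\vartheta_j/2)^{4/3}\big),\qquad\Phi_+(A)\le\sum_{j\in J}|c_j|^p. \tag{15}$$
Equality in the second bound forces the neurons to be $c_j\sigma(\langle y_j,\cdot\rangle)^2$, with $c_j>0$ and orthonormal $y_j$.

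Suppose that a finite or countable network $f$ of finite cost equals $f_*$. Apply Lemma 3 to $f-f_*$, with $\Omega=\mathbb R^d$, $\epsilon=0$ and $\Lambda$ large. It shows that, for almost every $x$, the neurons of $f$ active at $x$ sum to $B$.

The function $(\vartheta/2)^{1/3}(\pi-\vartheta)$ is maximal at $\vartheta=\pi/4$, where it is less than $2$. Hence $(1+(\vartheta/2)^{4/3})(\pi-\vartheta)\le\pi$ on $[0,\pi]$. Averaging the first bound in (15) over $x$ now gives
$$R(f)\ge2\Phi(B). \tag{16}$$

*Part (b).* After changing the sign of $B$ if necessary, we may assume that $\lambda_1\ge-\lambda_2>0$. In (14), replace the two neurons with $i=1$ by
$$\lambda_1\,\sigma(\pm\langle v_1+tv_2,\cdot\rangle)\,\sigma(\pm\langle v_1-tv_2,\cdot\rangle),$$
with matching signs, and replace $\lambda_2$ by $\lambda_2+\lambda_1t^2$. Almost surely no training point lies in $v_1^\perp$, so the values on $\mathcal X$ are unchanged for small $t>0$. Half of the change in cost is
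$$(\lambda_1+\lambda_1t^2)^p+(|\lambda_2|-\lambda_1t^2)^p-\lambda_1^p-|\lambda_2|^p,$$
which is negative by strict concavity. By (16), no exact representation is a minimum-norm interpolant.

*Part (a).* We may assume that $B\succeq0$. Almost surely the data sequence is dense. Suppose that, for infinitely many $n$, there is an interpolant $f^{(n)}\ne f_*$ of cost at most $2\Phi(B)$.

Order its neurons by decreasing $|c_j|$, so that $|c_j|\le(2\Phi(B)/j)^{3/2}$. Along a subsequence, every coefficient and weight converges, and the functions converge locally uniformly. The limit is a countable network of cost at most $2\Phi(B)$, and it equals $f_*$ by density.

For almost every $x$, the neurons of the limit that are active at $x$ and at $-x$ form two disjoint sets, each summing to $B$. By the second bound in (15), each set costs at least $\Phi(B)$. So equality holds, these sets contain all neurons, and each consists of $r$ positive squared ReLUs with orthonormal weights. Crossing a kink leaves the sum equal to $B$, so the $2r$ neurons come in pairs with opposite weights.

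The limit uses the whole budget. Hence the cost $\tau_n$ of the neurons of $f^{(n)}$ after the first $2r$ tends to zero.

In each open cell cut out by the kinks of the limit, fix finitely many data points whose values determine a quadratic form. For large $n$, the first $2r$ neurons of $f^{(n)}$ have the limiting activation pattern at these points. In each cell, the active ones therefore sum to a matrix $A=B+O(\tau_n^{3/2})$. Applying (15) to two opposite cells, with matrices $A$ and $A'$, gives
$$2\Phi(B)-\tau_n\ge\Phi_+(A)+\Phi_+(A')\ge2\Phi(B)-O(\tau_n^{3/2}).$$
Thus $\tau_n=0$ for large $n$. Then $A=B$ in every cell, and equality in (15) shows that all neurons of $f^{(n)}$ are positive squared ReLUs.

Two adjacent cells differ by exchanging the two neurons of one pair. These two neurons therefore have the same polynomial, and hence equal coefficients and opposite weights. So $f^{(n)}$ is the quadratic form with matrix $B$, a contradiction. ∎

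## D Proofs of spectral bias

### D.1 Proof of Theorem 5

By (F3), the sets $\{|h_0|>t\}$, where $h_0$ is a network (4) with at most $s$ neurons, have VC dimension $O(sNd\log N)$. With probability at least $1-\delta$, every such set that contains no training point fills at most half of the training ball.

Write $f-f_*=h_0+h_1$, where $h_0$ consists of the $s$ neurons with largest $|c_j|$. The others satisfy $|c_j|^p\le2R/s$. Since $(1-p)/p=(N-1)/2$,
$$\sum_{j>s}|c_j|\le t:=2R\,(2R/s)^{(N-1)/2}.$$
Thus $|h_1(x)|\le(\sqrt2L)^Nt$ for $\|x\|\le L$. In particular, $|h_0|\le2^{N/2}t$ on $\mathcal X$, and hence on at least half of the training ball.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $\mathcal B\subset\mathbb R^d$, a subset $E\subseteq\mathcal B$ of positive measure, and a polynomial $P$ of degree at most $N$,
$$\sup_{\mathcal B}|P|\le\big(4d\,|\mathcal B|/|E|\big)^N\sup_E|P|.$$
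So $|h_0|\le(8\sqrt2\,d)^Nt$ on the training ball. Chebyshev's growth inequality, applied on lines through the origin, extends this to $\|x\|\le L$ at the price of a factor $(2L/\rho)^N$. Adding the bound on $h_1$ and using $17\sqrt2<25$ completes the proof. ∎

### D.2 Proof of Corollary 1

The polynomial $G_k$ has $k$ roots in $[-1,1]$. It is bounded by one on that interval, so its leading coefficient is at most $2^k$. Also $F_k\le d^k$. After padding with constant factors, $Z_{k,v}$ is therefore a single neuron of (4) with $|c|\le(8d)^{k/2}$. Its cost is at most $8d$, and Theorem 5 applies with $R=8dr$.

The lower bound is the standard dimension argument (Kamath et al., 2020). The kernel predictor lies in a space of dimension at most $n$ that does not depend on $v$. For an orthonormal basis $Y_l$ of the harmonics of degree $N$, the addition formula gives $Z_{N,v}=F_N^{-1/2}\sum_lY_l(v)Y_l$ on the sphere. Hence $\mathbb E_v\langle Z_{N,v},g\rangle^2\le1/F_N$ for every unit $g$ in $L^2$. The projection of $Z_{N,v}$ onto the predictor's space thus has mean squared norm at most $n/F_N$. ∎

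## E Limitations

Theorems 2–4 characterize global minimizers of nonconvex problems, and give no guarantee for a training algorithm. The exponent $C_N$ is large and has not been optimized. Theorem 2 needs a generic target whose corners meet the training region, so it does not cover neurons with shared or linearly dependent factors. Theorem 3 allows only small label errors. Theorem 5 is polynomial in the degree and needs no genericity, but it concerns networks without activations and gives approximate extrapolation. We report no experiments.
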